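# The worst-case efficiency of locally weighted histogram analysis on evenly spaced ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally weighted histogram analysis estimates free energies by comparing each sample only with those from neighboring distributions. We ask how much less efficient it can be than the global method, which compares all samples at once. Suppose that the draws are independent and that the distributions have evenly spaced natural parameters in a one-parameter exponential family. Suppose also that the default neighbor weights are used and that the two end distributions receive half as many draws as the others. For the free energy difference between the ends, we show that the asymptotic relative efficiency of the local method is at least 8/9, for every density of states, spacing, and number of distributions. The constant is sharp. With equal sample sizes, we obtain universal lower bounds of 1/2 for the default local method and 16/25 for the chained Bennett estimator. Examples show that no such bound holds for arbitrary spacings or for grids in two or more dimensions.

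**Key words and phrases.** Asymptotic relative efficiency; Bennett acceptance ratio; Bridge sampling; Exponential family; Free energy; Normalizing constant; Weighted histogram analysis method.

## 1 Introduction

Ratios of normalizing constants are commonly estimated by sampling from a sequence of distributions that links the two of interest. Let $\mathrm dP_j=p_j\,\mathrm d\mu$ with $p_j=q_j/Z_j$, where $q_j$ can be evaluated and the free energy $\zeta_j^*=\log(Z_j/Z_1)$ is unknown. We call $(P_1,\dots,P_m)$ an *evenly spaced ladder* if $m\ge3$ and

$$q_j(x)=\exp\{jh\,u(x)\},\qquad j=1,\dots,m,\tag{1}$$

where $h>0$, the function $u$ is not $\mu$-almost everywhere constant, and each $Z_j$ is finite. Any factor common to all $q_j$ is absorbed into $\mu$. Nothing further is assumed about the density of states, that is, the image of $\mu$ under $u$.

Three standard constructions have this form, up to known constant factors. The first is a set of Boltzmann distributions at evenly spaced inverse temperatures, possibly across a phase transition. The second is an evenly divided geometric path between two densities (e.g., Gelman & Meng 1998). The third is a set of harmonic umbrella windows with evenly spaced centers and a common force constant.

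For estimation, the benchmark is the global method, known as binless weighted histogram analysis, reverse logistic regression, or MBAR (Geyer 1994; Kong et al. 2003; Shirts & Chodera 2008). Under independent sampling it is asymptotically optimal in a broad class of bridge sampling estimators (Tan 2004). It evaluates $m$ densities at each draw. The local method of Tan (2017) evaluates at most three on a ladder. Tan argued that little efficiency should be lost, because a distribution overlaps mostly with its neighbors. This argument gives no bound, and it says little about a fine ladder, where each distribution overlaps heavily with many others.

Several related comparisons are available. Paliwal & Shirts (2011) compared chained and global estimators numerically, and Tan (2013) studied stepwise bridge sampling. Reinhardt & Grubmüller (2020) modified Bennett's (1976) estimator to account for correlation between adjacent steps. Chehab et al. (2023) analyzed chained estimators that use a fresh sample at each step.

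The closest result that we know is Micaletto (2026, Corollary 15). For arbitrary distributions, it bounds the effective resistance that determines the global variance in terms of the overlaps of neighbors. Its factors depend on the remaining overlaps, and the two bounds can differ by a factor that grows with $m$. We have not found an earlier bound on the relative efficiency that is uniform over ladders.

Our main result, Theorem 1, determines the worst case exactly for the end-to-end difference, under independent sampling with half-sized samples at the two ends. The local variance is then at most 9/8 times the global variance. Theorem 2 gives universal, but not necessarily sharp, constants for equal sample sizes. Theorem 3 treats all other free energy differences, with an additive term. Section 4 gives examples that mark the limits of these results. The remaining proofs are in the Appendix.

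## 2 Global and local estimation

In this section $p_1,\dots,p_m$ are arbitrary positive densities. Throughout the article, $n_j$ observations are drawn from $P_j$, all independently, and $n_j/N\to\omega_j>0$ as $N\to\infty$. Write $E_j$, $\mathrm{var}_j$ and $\mathrm{cov}_j$ for moments under $P_j$, and $\tilde E_j$ for the average over the $j$th sample. Integrals are with respect to $\mu$.

The global estimator solves, with $\zeta_1=0$,

$$\sum_{i=1}^m n_i\tilde E_i\left(\frac{n_j\mathrm e^{-\zeta_j}q_j}{\sum_t n_t\mathrm e^{-\zeta_t}q_t}\right)=n_j,\qquad j=1,\dots,m.\tag{2}$$

For the local estimator, take a connected graph on the labels with neighborhoods $\mathcal N(j)$. Choose weights $\Gamma(j,i)>0$ for $i\in\mathcal N(j)$, with $\sum_{i\in\mathcal N(j)}\Gamma(j,i)\le1$. The *default* is $\Gamma(j,i)=1/|\mathcal N(j)|$. The local estimator solves

$$\sum_{i\in\mathcal N(j)}\left\{n_j\Gamma(j,i)\tilde E_j(A_{ji})-n_i\Gamma(i,j)\tilde E_i(A_{ij})\right\}=0,\qquad j=1,\dots,m,\tag{3}$$

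where

$$A_{ji}=\frac{n_i\Gamma(i,j)\mathrm e^{-\zeta_i}q_i}{n_j\Gamma(j,i)\mathrm e^{-\zeta_j}q_j+n_i\Gamma(i,j)\mathrm e^{-\zeta_i}q_i}$$

is Barker's acceptance probability for a jump from $j$ to $i$. Equation (3) is a rearrangement of the stratified local equation in Tan (2017).

We say that an estimator of $\zeta_l^*-\zeta_k^*$ has influence functions $(\phi_1,\dots,\phi_m)$ if $E_j\phi_j=0$ and its error is $\sum_j\tilde E_j\phi_j+o_p(N^{-1/2})$. The asymptotic variance of $N^{1/2}$ times the error is then $\sum_j\mathrm{var}_j(\phi_j)/\omega_j$. Denote this variance by $V_G(k,l)$ for the global method and by $V_L(k,l)$ for the local method. The following lemma collects standard facts in the form that we need.

**Lemma 1.** (i) The global estimator has influence functions $\phi_j=\omega_j(g-E_jg)$ for a bounded function $g$. They satisfy

$$\sum_j\phi_jp_j=p_l-p_k,\tag{4}$$

and $V_G(k,l)=E_lg-E_kg$. For any bounded nonconstant $f$, and any centered functions $\phi_j$ satisfying (4),

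$$\frac{(E_lf-E_kf)^2}{\sum_j\omega_j\mathrm{var}_j(f)}\le V_G(k,l)\le\sum_j\frac{\mathrm{var}_j(\phi_j)}{\omega_j}.\tag{5}$$

(ii) The local estimator has influence functions $\phi_j=\sum_{i\in\mathcal N(j)}I_{ji}(\nu_{ji}/p_j-1)$, which also satisfy (4). Here $I_{ji}=-I_{ij}$ is a unit flow from $k$ to $l$ on the graph, and $\nu_{ji}$ is the probability density proportional to

$$\frac{p_jp_i}{\omega_j\Gamma(j,i)p_j+\omega_i\Gamma(i,j)p_i}.$$

In particular, $V_G(k,l)\le V_L(k,l)$. Our concern is with inequalities in the other direction.

## 3 Efficiency on a ladder

Assume (1), and let the neighbors of $j$ be those of $j\pm1$ that lie in $\{1,\dots,m\}$. Abbreviate $V_G(1,m)$ and $V_L(1,m)$ as $V_G$ and $V_L$. We distinguish two designs.

- *Trapezoidal design*: $\omega_1=\omega_m=1/2$, the other $\omega_j$ equal 1, and $\Gamma$ is the default. The sample sizes are then proportional to the stationary distribution of $\Gamma$.
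- *Bennett design*: all $\omega_j$ equal 1, and $\Gamma(j,i)=1/2$ for all neighbors. The local estimator is then the sum of Bennett's two-sample estimators along the ladder.

In both designs $\omega_j\Gamma(j,i)=1/2$, so that they have the same influence functions. For $1\le j<m$, define

$$b_j=\int\frac{p_jp_{j+1}}{p_j+p_{j+1}},\qquad \nu_j=\frac1{b_j}\frac{p_jp_{j+1}}{p_j+p_{j+1}},\qquad \psi_j=\frac{\nu_j}{p_j}=\frac1{b_j}-\frac{\nu_j}{p_{j+1}}.$$

Here $b_j\in(0,1/2)$ is the mean Barker acceptance probability. Let $r_j=b_j/(1-b_j)\in(0,1)$ be its odds, and let $\delta=\max_j(1-r_j)$. Put

$$\alpha_j=\mathrm{var}_j(\psi_j),\qquad\beta_j=\mathrm{var}_{j+1}(\psi_j),\qquad v_j=\alpha_j+\beta_j=\frac1{b_j}-2=\frac{1-r_j}{r_j}.$$

The formula for $v_j$, which is Bennett's two-sample variance, follows from $\int\nu_j^2(1/p_j+1/p_{j+1})=1/b_j$.

For $1<j<m$, let $\gamma_j=\mathrm{cov}_j(\psi_{j-1},\psi_j)$. This is nonnegative, since each $\psi_j$ is increasing in $u$. On a path the unit flow is unique. Hence Lemma 1(ii) gives, in either design and for $k<l$,

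$$V_L(k,l)=\sum_{j=k}^{l-1}\left(\frac{\alpha_j}{\omega_j}+\frac{\beta_j}{\omega_{j+1}}\right)+2\sum_{j=k+1}^{l-1}\gamma_j.\tag{6}$$

### 3.1 Trapezoidal sample sizes

**Theorem 1.** For independent draws from an evenly spaced ladder under the trapezoidal design, the following results hold.

(i) $V_L\le\frac98V_G$.

(ii) For each $m\ge3$, the constant $9/8$ cannot be reduced.

(iii) $V_G/V_L\ge1-\delta^2/3$.

We make three comments. First, part (i) needs no condition on overlap, tails, or unimodality. By (6), $V_L(k,l)$ is largest at $(k,l)=(1,m)$. The largest variance among all free energy differences therefore also increases by at most one eighth when the local method replaces the global one.

Second, the loss vanishes rapidly as the ladder is refined. Since $|\tanh t|\le|t|$,

$$1-r_j\le2-4b_j=\int\frac{(p_{j+1}-p_j)^2}{p_j+p_{j+1}}\le\frac12\int(p_{j+1}-p_j)\log\frac{p_{j+1}}{p_j}.$$

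If the variance of $u$ is at most $\tau^2$ over the range of the natural parameter, the last expression is at most $h^2\tau^2/2$. The efficiency is then at least $1-h^4\tau^4/12$, whatever the value of $m$. Thus comparisons between distant distributions add almost nothing on a fine ladder, even though their overlaps are large.

Third, the proof rests on the fact that $p_{j-1}p_{j+1}/p_j^2$ is a constant less than 1. We use this to split $V_G-V_L$ into terms that each involve at most three consecutive distributions. The splitting is a discrete Bochner-type identity in the spirit of Boudou et al. (2006). It plays the role of the Brascamp–Lieb (1976) inequality for the log-concave distribution of the label given $x$.

### 3.2 Equal sample sizes

**Theorem 2.** Consider independent draws from an evenly spaced ladder with all $\omega_j=1$, and let $S=\sum_{j=1}^{m-1}v_j$.

(i) For the default $\Gamma$, and for the Bennett design, $S\le V_G\le V_L\le2S$.

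(ii) For the Bennett design, with $\sigma=\min(1/3,\delta/\sqrt3)$,

$$\frac{V_L}{V_G}\le\frac{(3+\sigma)^2}{8(1-\sigma^2)}\le\frac{25}{16}.$$

The sum $S$ is the variance that would be reported for the chained estimator if the correlations between steps were ignored. Part (i) shows that $S$ is a lower bound even for the global variance. It also shows that the acceptance probabilities $b_j$ determine $V_G$ within a factor of 2.

The first bound in part (ii) tends to $9/8$ as $\delta\to0$, and Section 4.1 shows that this limit cannot be improved. We have not determined the exact worst case for equal sample sizes.

### 3.3 Other free energy differences

For two nearby labels on a long ladder, the global method also draws on samples outside the interval between them. The variance ratio can then be large, but the excess over the factor $9/8$ is bounded.

**Theorem 3.** For independent draws from an evenly spaced ladder, under the trapezoidal or the Bennett design,

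$$V_L(k,l)\le\tfrac98\{V_G(k,l)+2\},\qquad1\le k<l\le m.$$

## 4 Examples

### 4.1 Two-level systems

Let $u(x)=x\in\{0,1\}$ and $w_j=\mathrm{var}_j(u)$. Every function is affine in $u$. Multiplying (4) by $u$ and integrating gives

$$V_G(k,l)=\frac{(E_lu-E_ku)^2}{\sum_j\omega_jw_j},\qquad\psi_j(1)-\psi_j(0)=\frac{E_{j+1}u-E_ju}{w_j+w_{j+1}}.\tag{7}$$

*Sharpness of Theorem 1.* Let the odds of $x=1$ under $P_j$ be $\mathrm e^{(j-3/2)h}$, and let $\varepsilon=\mathrm e^{-h/2}\to0$. Then $w_1=w_2\sim\varepsilon$ and $w_j=O(\varepsilon^3)$ for $j\ge3$. The slope of $\psi_1$ is asymptotic to $1/(2\varepsilon)$, and the other slopes tend to 1. In the trapezoidal design, $V_L\sim3/(4\varepsilon)$ and $V_G\sim2/(3\varepsilon)$. This proves Theorem 1(ii).

*Equal sample sizes.* Let $m=3$, with odds $\mathrm e^{-h},1,\mathrm e^h$. The two slopes are equal, and $w_j\to1/4$ as $h\to0$. In the Bennett design, $\delta\to0$ and $V_L/V_G\to3(1+4+1)/(1+2+1)^2=9/8$.

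*Nearby labels.* Fix $\mu$ and $m$, and let $h\to0$. For $1<k<m-1$ and either design, $V_L(k,k+1)/V_G(k,k+1)\to\sum_j\omega_j/2$. Hence the additive term in Theorem 3 cannot be dropped.

*Uneven spacing.* Formula (7) does not require even spacing. Let $m\ge4$ be even. Let $E_ju$ tend to $1/3$ for $j\le m/2$ and to $2/3$ for $j>m/2$. In the trapezoidal design, $V_L/V_G\to(m-1)/2$.

### 4.2 Gaussian distributions on a grid

Tan (2017) also applied the local method on a two-dimensional grid. Theorem 1 has no analogue there.

**Proposition 1.** Let $d\ge2$, and let $P_j$ be the normal distribution on $\mathbb R^d$ with mean $hj$ and identity covariance, for $j\in\{0,\dots,K\}^d$. Use independent draws, nearest neighbors, the default $\Gamma$, and $\omega_j=|\mathcal N(j)|/(2d)$. For the corners $k=(0,\dots,0)$ and $l=(K,\dots,K)$,

$$\liminf_{h\to0}\frac{V_L(k,l)}{V_G(k,l)}\ge\frac{K^{d-2}}{d^2}\sum_{t=2}^{K+1}t^{1-d}.$$

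The right side has order $\log K$ for $d=2$, and order $K^{d-2}$ for $d\ge3$.

## 5 Conclusion

For independent draws on an evenly spaced ladder with trapezoidal sample sizes, the local estimator of the end-to-end free energy difference has worst-case efficiency exactly 8/9. The guarantee fails for arbitrary spacings and for grids of higher dimension.

Two questions remain open. For the Bennett design, we have shown only that the worst-case variance ratio lies between $9/8$ and $25/16$, and we conjecture that it equals $9/8$. In addition, our theorems do not cover Markov chain draws, for which the comparison also depends on the autocorrelations of the two sets of influence functions.

## 6 Appendix

**Proof of Lemma 1.** Each of (2) and (3) is the gradient equation of a convex function. The estimating functions have mean zero at $\zeta^*$. Their summands are bounded, with bounded derivatives in $\zeta$ and in $\log(n_j/N)$. The limiting Hessians are Laplacians of connected weighted graphs, and so are positive definite once $\zeta_1$ is fixed. The estimators are therefore consistent and admit the usual linearization.

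(i) Let $\bar p=\sum_j\omega_jp_j$, and let $W_*$ be the vector with entries $\omega_jp_j/\bar p$. Put $D=\int\{\mathrm{diag}(W_*)-W_*W_*^{\mathrm T}\}\bar p$. Linearizing (2) gives

$$D(\hat\zeta-\zeta^*)=\sum_j\omega_j(\tilde E_j-E_j)W_*+o_p(N^{-1/2}).$$

Choose $\theta$ such that $(D\theta)_j=1\{j=l\}-1\{j=k\}$, and put $g=\theta^{\mathrm T}W_*$. This gives the stated influence functions. Since $(D\theta)_j=\omega_j(\theta_j-E_jg)$ and $g\bar p=\sum_j\omega_j\theta_jp_j$, equation (4) follows.

For any centered solution of (4), we have $\sum_j\mathrm{cov}_j(\phi_j,f)=E_lf-E_kf$. Taking $f=g$ and the global influence functions gives $V_G(k,l)=E_lg-E_kg$. Both sides of (5) then follow from the Cauchy–Schwarz inequality.

(ii) Let $B_{ji}=B_{ij}$ be the limit of $\omega_j\Gamma(j,i)E_j(A_{ji})$ at $\zeta^*$. After division by $N$, the $i$th term of (3) equals

$$B_{ji}\left\{\tilde E_j(\nu_{ji}/p_j)-\tilde E_i(\nu_{ji}/p_i)-(\hat\zeta_i-\zeta_i^*)+(\hat\zeta_j-\zeta_j^*)\right\}+o_p(N^{-1/2}).$$

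Choose $\theta$ such that $I_{ji}=B_{ji}(\theta_j-\theta_i)$ is a unit flow from $k$ to $l$. Multiplying the $j$th equation by $\theta_j$ and summing gives the influence functions. Equation (4) follows from $I_{ji}=-I_{ij}$ and $\nu_{ji}=\nu_{ij}$. ∎

**A decomposition of $V_G-V_L$.** Consider either design, and put $\kappa=1/\omega_1-1\in\{0,1\}$. The local influence function $\phi_j$ is the centered version of $\psi_{j-1}+\psi_j$, with $\psi_0=\psi_m=0$. With $g$ as in Lemma 1, define

$$\xi_j=\sum_{i\le j}\{\omega_i(g-E_ig)-\phi_i\}p_i.$$

Then $\int\xi_j=0$, and $\xi_0=\xi_m=0$ by (4).

The sequence $i\mapsto p_i(x)$ is log-concave. Where $p_j\le p_{j+1}$, we thus have $p_i\le p_j$ for $i\le j$. Elsewhere, $p_i\le p_{j+1}$ for $i>j$. Hence $|\xi_j|$ is at most a constant times $\min(p_j,p_{j+1})$, and all the integrals below are finite.

Expanding $V_G=\sum_j\int(\phi_jp_j+\xi_j-\xi_{j-1})^2/(\omega_jp_j)$ and summing by parts gives

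$$V_G-V_L=\sum_{j=1}^m\int\frac{(\xi_j-\xi_{j-1})^2}{\omega_jp_j}+2\sum_{j=1}^{m-1}\int\xi_j\left(\frac{\phi_j}{\omega_j}-\frac{\phi_{j+1}}{\omega_{j+1}}\right).$$

For any real numbers $\lambda_1,\dots,\lambda_{m-1}$, the terms can be regrouped as

$$V_G-V_L=T_1+\dots+T_m,\tag{8}$$

where, for $1<j<m$,

$$T_j=\int\left(\frac{\xi_{j-1}^2}{p_{j-1}}-\frac{2\xi_{j-1}\xi_j}{p_j}+\frac{\xi_j^2}{p_{j+1}}\right)+2\int\xi_{j-1}(\lambda_{j-1}\psi_{j-1}-\psi_j)+2\int\xi_j(\psi_{j-1}-\lambda_j\psi_j),$$

and

$$\begin{aligned}T_1&=\int\xi_1^2\left(\frac\kappa{p_1}+\frac1{p_2}\right)+2(\kappa-\lambda_1)\int\xi_1\psi_1,\\T_m&=\int\xi_{m-1}^2\left(\frac\kappa{p_m}+\frac1{p_{m-1}}\right)-2(\kappa-\lambda_{m-1})\int\xi_{m-1}\psi_{m-1}.\end{aligned}$$

Since $\int\xi_1=0$, completing the square gives $\int\xi_1^2/p_i+2t\int\xi_1\psi_1\ge-t^2\mathrm{var}_i(\psi_1)$ for $i=1,2$. Therefore

$$-T_1\le\begin{cases}t_1^2\alpha_1+t_2^2\beta_1&\text{if }\kappa=1\text{ and }t_1+t_2=1-\lambda_1,\\\lambda_1^2\beta_1&\text{if }\kappa=0.\end{cases}\tag{9}$$

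The same bounds hold for $-T_m$, with $(\lambda_{m-1},\beta_{m-1},\alpha_{m-1})$ in place of $(\lambda_1,\alpha_1,\beta_1)$.

To bound the other terms, fix $1<j<m$ and write

$$(r,v,\alpha,\lambda)=(r_j,v_j,\alpha_j,\lambda_j),\qquad(s,v',\beta,\lambda')=(r_{j-1},v_{j-1},\beta_{j-1},\lambda_{j-1}).$$

Let $\gamma=\gamma_j$, $\eta=\lambda-r$ and $\eta'=\lambda'-s$, and note that $\gamma^2\le\alpha\beta$. By (1) and the Cauchy–Schwarz inequality,

$$a=\frac{p_{j-1}p_{j+1}}{p_j^2}=\frac{Z_j^2}{Z_{j-1}Z_{j+1}}$$

is a constant in $(0,1)$. Put $\rho=a/(1-a)$.

**Lemma 2.** We have $\gamma<1$, $a\le rs$, and $\rho=(1-\gamma)rs/(1-rs)$. If $\eta,\eta'\ge0$, then

$$-T_j\le H+H'+\frac a{1+a}\gamma^2(r+s)^2+2\rho\eta\eta'vv'-\rho W,\tag{10}$$

where

$$\begin{aligned}H&=\gamma r(1-\gamma r)+2\gamma\eta(1-r)+(1+\rho)\eta^2v-\lambda^2\alpha,\\H'&=\gamma s(1-\gamma s)+2\gamma\eta'(1-s)+(1+\rho)\eta'^2v'-\lambda'^2\beta,\\W&=(1-\lambda)^2\alpha+(1-\lambda')^2\beta+2(1-\lambda)(1-\lambda')\gamma\ge0.\end{aligned}$$

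**Proof of Lemma 2.** Use the subscripts $-$ and $+$ for $j-1$ and $j+1$, and no subscript for $j$. Let $X=\nu_j/p$ and $Y=\nu_{j-1}/p$. Under $P_j$ they have means 1, variances $\alpha$ and $\beta$, and covariance $-\gamma$. By definition,

$$(1/b_j-X)p_+=Xp,\qquad Yp_+=a(1/b_{j-1}-Y)p.\tag{11}$$

Hence $XY=a(1/b_j-X)(1/b_{j-1}-Y)$. Taking expectations gives

$$0<1-\gamma=a\{1/(rs)-\gamma\}.$$

With $\epsilon=\gamma(1-a)$, this says that $a=rs(1-\epsilon)$. The first three assertions follow.

Equation (11) also gives $E_+X=1/r$, $E_+Y=a/s$, $E_+Y^2=a/s-a\beta$, and $E_+\{(1/b_j-X)Y\}=1-\gamma$. Thus

$$\begin{aligned}\mathrm{var}_+(X)&=v-\alpha,\\\mathrm{var}_+(Y)&=r(1-\epsilon)\{1-r(1-\epsilon)\}-a\beta,\\\mathrm{cov}_+(X,Y)&=r(1-\epsilon)-1+\gamma.\end{aligned}\tag{12}$$

The moments under $P_-$ follow by symmetry.

The linear part of $T_j$ is $-2\int(\xi_{j-1}f_-+\xi_jf_+)$, where

$$f_-=X+\lambda'Y+c_-,\qquad f_+=Y+\lambda X+c_+,$$

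and the constants $c_\pm$ are arbitrary. The matrix of the quadratic part is positive definite, with

$$\begin{pmatrix}1/p_-&-1/p\\-1/p&1/p_+\end{pmatrix}^{-1}=\frac1{1-a}\begin{pmatrix}p_-&ap\\ap&p_+\end{pmatrix}.$$

Minimizing the integrand at each $x$ gives

$$-(1-a)T_j\le E_-f_-^2+E_+f_+^2+2aE(f_-f_+).\tag{13}$$

We treat the centered moments and the means in (13) separately. By (12) and $rv=1-r$,

$$\mathrm{var}_+(f_+)=\eta^2v+\epsilon\{r+2\eta(1-r)\}-\epsilon^2r^2+2a\lambda\gamma-\lambda^2\alpha-a\beta.$$

The formula for $\mathrm{var}_-(f_-)$ is symmetric, and $\mathrm{cov}(f_-,f_+)=\lambda\alpha+\lambda'\beta-(1+\lambda\lambda')\gamma$. We have $\lambda^2+a-2a\lambda=(1-a)\lambda^2+a(1-\lambda)^2$. The centered moments therefore contribute

$$(1-a)\{H+H'+\gamma^2(r^2+s^2)\}-aW-\epsilon^2(r^2+s^2).\tag{14}$$

For the means, put $z_+=E_+f_+-Ef_+=\eta v-\epsilon r$ and $z_-=E_-f_--Ef_-=\eta'v'-\epsilon s$. With $F_\pm=E_\pm f_\pm$, their contribution is $F_-^2+F_+^2+2a(F_--z_-)(F_+-z_+)$. Its minimum over $c_\pm$ is

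$$M(z_+,z_-)=\frac{2az_+z_--a^2(z_+^2+z_-^2)}{1-a^2}.$$

Since $a\le rs$ and $\eta,\eta'\ge0$,

$$\begin{aligned}M(z_+,z_-)&=M(\eta v,\eta'v')+\epsilon^2M(r,s)-\frac{2a\epsilon}{1-a^2}\{\eta v(s-ar)+\eta'v'(r-as)\}\\&\le2a\eta\eta'vv'+\epsilon^2M(r,s).\end{aligned}$$

Add this to (14) and divide by $1-a$. The result is (10), because

$$\frac{\epsilon^2\{M(r,s)-r^2-s^2\}}{1-a}=\gamma^2\left\{\frac a{1+a}(r+s)^2-r^2-s^2\right\}.\qquad∎$$

For the next lemma, define

$$C_i(t)=\begin{cases}7v_i/144&\text{if }r_i\ge1/3,\\(v_i-t)/9&\text{if }r_i<1/3.\end{cases}$$

In both cases,

$$C_i(\alpha_i)+C_i(\beta_i)\le v_i/9.\tag{15}$$

**Lemma 3.** Let $1<j<m$.

(i) If $\lambda_i=r_i$ for all $i$, then $-T_j\le\delta^2\gamma$ and $-T_j\le2\gamma-r^2\alpha-s^2\beta$.

(ii) If $\lambda_i=\max(r_i,1/3)$ for all $i$, then $-T_j\le C_j(\alpha)+C_{j-1}(\beta)+\frac29\gamma$.

**Proof of Lemma 3.** (i) Define

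$$L=\gamma(r+s)-r^2\alpha-s^2\beta,\qquad J=r^2+s^2-\frac{rs(r+s)^2}{1+rs}\ge0,\qquad\rho_0=\frac{rs}{1-rs}.$$

By (10) and $a\le rs$,

$$-T_j\le(1-\gamma)(L-\rho_0W)+\gamma(L-\gamma J).$$

The right side is at most $L$, which proves the second inequality.

Next, let $Q=(r+s-2rs)/(1-rs)\in[0,1]$. Collecting terms and using $\gamma^2\le\alpha\beta$,

$$\begin{aligned}L-\rho_0W&=Q\{(1+rs)\gamma-r\alpha-s\beta\}\le\gamma Q(1-\sqrt{rs})^2,\\L-\gamma J&\le\gamma(r+s-2rs-J)=\gamma\,\frac{(r+s)(1-r)(1-s)}{1+rs}.\end{aligned}\tag{16}$$

Since $r+s\le1+rs$, both bounds are at most $\delta^2\gamma$.

(ii) *Case 1: $r,s\ge1/3$.* Here $\eta=\eta'=0$, and (16) applies. Put $y=\sqrt{rs}\ge1/3$. The inequality $(r-\frac13)(s-\frac13)\ge0$ gives $r+s-2rs\le\frac13+y^2$. Therefore

$$Q(1-y)^2\le\left(\frac13+y^2\right)\frac{1-y}{1+y}\le\frac13\cdot\frac12+\frac34\cdot\frac4{27}=\frac5{18}.$$

Also, $(r+s)(1-r)(1-s)\le8/27$, since the three factors sum to 2. Thus $-T_j\le\frac8{27}\gamma$. The claimed bound is at least $\frac7{144}(\alpha+\beta)+\frac29\gamma\ge\frac{23}{72}\gamma$, and $23/72>8/27$.

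For the other cases we first bound $H$ when $r<1/3$, so that $\lambda=1/3$ and $\eta=\frac13-r$. Then

$$(\tfrac19-\eta^2)v=r(1-r)+2\eta(1-r)=\tfrac29+\eta+\eta^2.$$

Moreover, $\rho v=(1-\gamma)s(1-r)/(1-rs)\le1-\gamma$. Substituting into $H$ gives

$$H-C_j(\alpha)\le(1-\gamma)(\gamma r^2-\tfrac29-\eta).\tag{17}$$

*Case 2: $r,s<1/3$.* Apply (17) and its counterpart for $H'$. We have $a/(1+a)\le\rho\le(1-\gamma)/8$ and $\rho vv'\le1-\gamma$. Also, $r^2+s^2\le2/9$ and $(r+s)^2\le4/9$. By (10),

$$-T_j-C_j(\alpha)-C_{j-1}(\beta)\le(1-\gamma)\left(\tfrac29-\tfrac49-\eta-\eta'+\tfrac1{18}+2\eta\eta'\right)\le0.$$

*Case 3: $r<1/3\le s$.* The remaining case is symmetric to this one. By (10) and (17),

$$-T_j-C_j(\alpha)-\tfrac29\gamma\le\gamma s(1-\gamma s)-\tfrac29+\gamma(1-\gamma)(r^2-\eta)-U,\tag{18}$$

where $U=s^2\beta+\rho W-\rho\gamma^2(r+s)^2$.

To bound $U$, note that $W\ge\frac49\alpha+\frac43(1-s)\gamma$ and

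$$s^2\beta+\tfrac49\rho\alpha\ge\tfrac43s\gamma\sqrt\rho.$$

Since $rs\le1/3$, we have $\rho\le(1-\gamma)/2$, and so $\gamma\sqrt\rho\le\sqrt{2/27}$. Together with $(r+s)^2\le(s+\frac13)^2\le\frac{16}9s$, this gives

$$\rho\gamma^2(r+s)^2\le\tfrac12s\gamma\sqrt\rho.$$

Finally, $\rho\ge rs(1-\gamma)$, and the right side is at most $1/3$. Hence $\sqrt\rho\ge\sqrt3\,rs(1-\gamma)$. As $\frac56\sqrt3>\frac43$,

$$U\ge\tfrac56s\gamma\sqrt\rho+\tfrac43\rho(1-s)\gamma\ge\tfrac43rs\,\gamma(1-\gamma).$$

The expression $\eta+\frac43rs-r^2$, with $\eta=\frac13-r$, is concave in $r\in[0,1/3]$. Its endpoint values are $1/3$ and $(4s-1)/9$. Both are at least $s^2/3$, because $3s^2\le4s-1$ on $[1/3,1]$. The right side of (18) is therefore at most

$$\gamma s\left(1-\frac s3\right)-\frac23\gamma^2s^2-\frac29\le\frac{(3-s)^2}{24}-\frac29\le\frac{20-28s}{144}\le\frac7{144}\left(\frac1s-1\right).$$

The three steps use, in order, maximization over $\gamma s$, the inequality $3s^2\le4s-1$, and $28s+7/s\ge28$. The final expression is $C_{j-1}(\beta)$. ∎

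**Proof of Theorem 1.** (i) Take $\lambda_i=\max(r_i,1/3)$. We claim that

$$-T_1+C_1(\beta_1)\le\tfrac19(2\alpha_1+\beta_1).\tag{19}$$

If $r_1<1/3$, use (9) with $t_1=t_2=1/3$, and note that $C_1(\beta_1)=\alpha_1/9$. If $r_1\ge1/3$, then $1-\lambda_1\le\frac5{12}+\frac14$. We may thus take $0\le t_1\le5/12$ and $0\le t_2\le1/4$. The left side of (19) is then at most $\{(25+7)\alpha_1+(9+7)\beta_1\}/144$, as required.

A symmetric inequality holds for $T_m$. Add these two inequalities to those of Lemma 3(ii), and use (15) for $2\le i\le m-2$. By (6) and (8), $V_L-V_G\le V_L/9$.

(ii) This was shown in Section 4.1.

(iii) Take $\lambda_i=r_i$. For $1<j<m$, Lemma 3(i) gives

$$-T_j\le\delta^2\gamma_j\le\tfrac14\delta^2(\beta_{j-1}+\alpha_j+2\gamma_j).$$

By (9) with $t_1=3t_2$, we have $-T_1\le\delta^2(9\alpha_1+\beta_1)/16$, and similarly for $T_m$. Comparing the sum with (6) term by term gives $V_L-V_G\le\frac5{16}\delta^2V_L\le\frac13\delta^2V_L$. ∎

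**Proof of Theorem 2.** (i) Use (8) for the Bennett design with $\lambda_i=r_i$. By (9), $-T_1\le r_1^2\beta_1$ and $-T_m\le r_{m-1}^2\alpha_{m-1}$. These two terms are cancelled by negative terms in the second bound of Lemma 3(i). Thus $V_L-V_G\le2\sum_j\gamma_j$, and (6) gives $V_G\ge S$. The variance $V_G$ does not depend on $\Gamma$.

For the upper bound, take either choice of $\Gamma$. Lemma 1(ii) and the Cauchy–Schwarz inequality give $\mathrm{var}_j(\phi_j)\le\sum_{i\in\mathcal N(j)}\mathrm{var}_j(\nu_{ji}/p_j)/\Gamma(j,i)$. The pair $(j,j+1)$ therefore contributes at most

$$\frac{\int\nu^2/p_j-1}{\Gamma(j,j+1)}+\frac{\int\nu^2/p_{j+1}-1}{\Gamma(j+1,j)}$$

to $V_L$, with $\nu=\nu_{j,j+1}$. By the Cauchy–Schwarz inequality again, this density minimizes the expression among all probability densities. Replacing it by $\nu_j$ and using $\Gamma\ge1/2$ bounds the contribution by $2v_j$.

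(ii) The argument is a form of the Kantorovich inequality, as extended by Bauer & Householder (1960). Let $\phi_j$ be the local influence functions common to both designs. Let $g$ be the function of Lemma 1 for the *trapezoidal* design. Define vectors $x,y\in[0,\infty)^2$ by

$$\begin{aligned}x_1^2&=2\sum_{j\in\{1,m\}}\mathrm{var}_j(\phi_j),&x_2^2&=\sum_{1<j<m}\mathrm{var}_j(\phi_j),\\y_1^2&=\frac12\sum_{j\in\{1,m\}}\mathrm{var}_j(g),&y_2^2&=\sum_{1<j<m}\mathrm{var}_j(g).\end{aligned}$$

Then $|x|^2$ and $|y|^2$ are the local and global variances in the trapezoidal design. By Theorem 1, $|y|^2\ge(1-\sigma^2)|x|^2$. Moreover,

$$x\cdot y\ge\sum_j\mathrm{cov}_j(\phi_j,g)=E_mg-E_1g=|y|^2.$$

Hence the sine $t$ of the angle between $x$ and $y$ is at most $\sigma$.

For the Bennett design, (5) with $f=g$ gives

$$\frac{V_L}{V_G}\le\frac{(x_1^2/2+x_2^2)(2y_1^2+y_2^2)}{|y|^4}=\frac{(x\cdot y)^2+(x_1y_2-2x_2y_1)^2/2}{|y|^4}.$$

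Now $x_1y_2-2x_2y_1=\frac32(x_1y_2-x_2y_1)-\frac12(x_1y_2+x_2y_1)$, which has absolute value at most $|x||y|(3t+1)/2$. The numerator is thus at most

$$|x|^2|y|^2\{1-t^2+(3t+1)^2/8\}=|x|^2|y|^2(3+t)^2/8.$$

The result follows from $t\le\sigma\le1/3$ and $|y|^2\ge(1-\sigma^2)|x|^2$. ∎

**Proof of Theorem 3.** Decomposition (8) holds for $V_G(k,l)-V_L(k,l)$ when $\psi_i$ is replaced by 0 for $i<k$ and for $i\ge l$. Take $\lambda_i=\max(r_i,1/3)$. For $j<k$ or $j>l$, the term $T_j$ has no linear part and is nonnegative. For $k<j<l$, Lemma 3(ii) applies. If $k=1$ in the trapezoidal design, (19) applies. In all other cases we show that

$$-T_k\le C_k(\alpha_k)+1.\tag{20}$$

With the symmetric bounds for $T_l$, summation using (15) then gives $V_L(k,l)-V_G(k,l)\le V_L(k,l)/9+2$.

If $k=1$ in the Bennett design, (9) gives $-T_1\le\lambda_1^2\beta_1$. This equals $C_1(\alpha_1)$ when $r_1<1/3$. Otherwise it is at most $r_1^2v_1=r_1(1-r_1)<1$.

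If $k>1$, use the notation of Lemma 2 with $j=k$. Put $y=E_-X=a/r\le1$. Inequality (13) holds with $f_-=X-y$ and $f_+=\lambda(X-1/r)$. Here

$$E_-f_-^2=y(1-y)-a\alpha,\qquad E_+f_+^2=\lambda^2(v-\alpha),\qquad E(f_-f_+)\le\lambda\alpha.$$

It follows that

$$-T_k\le\frac{y(1-y)+\lambda^2v}{1-a}-\lambda^2\alpha.$$

If $r\ge1/3$, the numerator is

$$y(1-y)+r(1-r)=1-ry-(1-r)(1-y)-(r-y)^2\le1-a,$$

so that $-T_k\le1$. If $r<1/3$, then $a<1/3$ and $\rho v\le1$, so that $-T_k\le\frac38+\frac19+C_k(\alpha)$. This proves (20). ∎

**Proof of Proposition 1.** Let $f(x)=x_1+\dots+x_d$ and $|j|=j_1+\dots+j_d$. The product $\omega_j\Gamma(j,i)$ is constant, so $\nu_{ji}$ is symmetric about $h(i+j)/2$. By Lemma 1(ii),

$$\mathrm{cov}_j(\phi_j,f)=\frac h2\sum_{i\in\mathcal N(j)}I_{ji}(|i|-|j|).$$

We now use a cut argument of the type introduced by Nash-Williams (1959). For $1\le t\le K$, a net flow of one unit enters the level $\{j:|j|=t\}$ from below, and one unit leaves it upward. Hence $\sum_{|j|=t}\mathrm{cov}_j(\phi_j,f)=h$. The level has at most $(t+1)^{d-1}$ points, $\mathrm{var}_j(f)=d$, and $\omega_j\le1$. Applying the Cauchy–Schwarz inequality on each level gives

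$$V_L(k,l)\ge\frac{h^2}d\sum_{t=1}^K(t+1)^{1-d}.$$

For the global variance, let $\Omega=\sum_j\omega_j=K(K+1)^{d-1}\ge K^d$. Use (5) with $\phi_j=\omega_j(p_l-p_k)/(\Omega p_j)$. Since $\int p_ip_{i'}/p_j=\exp\{h^2(i-j)\cdot(i'-j)\}$, we obtain $V_G(k,l)\le dK^2h^2/\Omega+O(h^4)$ as $h\to0$. Dividing the two bounds completes the proof. ∎
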